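# THE SHARP THRESHOLD $n^{-1/2}$ FOR OMITTING VISCOSITY FROM AN OVER-RELAXED SPLIT EQUILIBRIUM ALGORITHM ON SUBSPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study when the viscosity term can be omitted from the self-adaptive algorithm of Olona, Maharaj and Narain, in the case where the constraints are closed subspaces and the two mappings are orthogonal projections. Suppose that the $n$-th equilibrium step multiplies the component orthogonal to the equilibrium set by $g_n$, where $\{g_n\}\subset[0,1)$ is nonincreasing. For every relaxation parameter $1<\alpha<2$, we prove that the iteration without viscosity converges strongly on all such problems if and only if $g_n=O(n^{-1/2})$. When this condition fails, we construct three subspaces of $\ell^2$ and an orbit that converges only weakly. Sufficiency holds for all $0<\alpha<2$ and tolerates summable errors. Necessity for $\alpha\le1$ is left open.

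Key words and phrases: Split common fixed point problem; Equilibrium problem; Self-adaptive step size; Strong convergence; Counterexample.

2020 *Mathematics Subject Classification.* 47J25, 47H09, 46C05, 65K15.

## 1. INTRODUCTION

Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and let $S,T$ be mappings on $H_1,H_2$, respectively. The Split Common Fixed Point Problem of Censor and Segal [3] asks for
$$x\in Fix(S)\quad\text{with}\quad Ax\in Fix(T).\tag{1.1}$$
Wang [18] proposed a step size for (1.1) that needs no knowledge of $\|A\|$. Chen *et al.* [4] used it for demimetric mappings with constants $\beta,\mu$ and obtained weak convergence of the following method.

**Algorithm 1.1.** *For $0<\alpha<\min\{1-\beta,1-\mu\}$, put $x_{n+1}=x_n-\alpha\tau(x_n)z(x_n)$, where*
$$z(y)=y-Sy+A^*(I-T)Ay,\qquad \tau(y)=\frac{\|y-Sy\|^2+\|(I-T)Ay\|^2}{\|z(y)\|^2}.$$

Olona, Maharaj and Narain [13] added a mixed equilibrium constraint with resolvent $T_r^{F,\phi}$, an inertial term and a contraction $f$.

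**Algorithm 1.2.** *With $\theta_n\ge0$ and $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$, compute*
$$\begin{cases}\tilde x_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=\beta_n\tilde x_n+(1-\beta_n)T^{F,\phi}_{r_n}\tilde x_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big(y_n-\alpha\tau(y_n)z(y_n)\big).\end{cases}$$

Their strong convergence theorem assumes, among other things, that $\sum\alpha_n=\infty$ and that $\beta_n$ stays away from $0$ and $1$. Their numerical example, however, uses $\beta_n=1/(2n+1)$.

For nonlinear constraints one expects to need viscosity. Hundal [9] showed that alternating projections onto two convex sets may converge only weakly, and Bauschke and Tung [2] recently showed that their Cesàro means may also fail to converge strongly.

Subspaces behave better. Products of finitely many orthogonal projections converge strongly in periodic order (Halperin [7]) and in quasi-periodic order (Sakai [16]). The counterexamples of Paszkiewicz [14], Kopecká and Müller [11], and Kopecká and Paszkiewicz [12] use very irregular orders. Algorithm 1.2 visits every constraint at every iteration, so one may hope to omit viscosity when the constraints are subspaces. The positive results do not settle this, because $\tau$, which is an extrapolation factor of Pierra's type [15], can be unbounded.

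In this paper we answer the question for $1<\alpha<2$, the upper half of the admissible range for projections. The answer depends on how nearly exact the equilibrium step is. Suppose, for instance, that the resolvent is a projection onto a subspace and $\{\beta_n\}\subset[0,1)$ is nonincreasing. Then viscosity can be omitted for all subspace problems exactly when
$$\sup_n\sqrt n\,\beta_n<\infty .$$
Thus the weights of the numerical example in [13] are on the good side of the threshold, and the constant weights allowed by its theorem are on the bad side. The counterexample uses three subspaces and $A=I$. We know of no earlier published threshold of this kind. We do not decide whether the condition is necessary when $\alpha\le1$.

Two ideas are borrowed. The counterexample follows quarter circles joining orthonormal vectors, as in [9, 11, 12, 14]. The sufficiency proof evaluates an inner product at well-chosen times, as Jones [10] and Hanke, Neubauer and Scherzer [8] do.

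Section 2 contains definitions and tools. Section 3 proves both halves of the threshold, and Section 4 applies them to Algorithm 1.2.

## 2. PRELIMINARIES

We write $P_E$ for the orthogonal projection onto a closed subspace $E$, and $\mathbf 1_n$ for the $n$-th unit sequence. A mapping $S$ is $\beta$-demimetric if
$$\langle x-p,x-Sx\rangle\ge\tfrac{1-\beta}{2}\|x-Sx\|^2\quad\text{for all }x\text{ and all }p\in Fix(S)\neq\emptyset.$$
Projections are $(-1)$-demimetric, so their admissible range is $0<\alpha<2$.

**Lemma 2.1.** (i) (Abel–Dini) *If $t_n>0$ and $\sum t_n=\infty$, then $\sum t_n/(t_0+\dots+t_n)=\infty$.*

(ii) (Schauder–Tychonoff) *A continuous self-map of a countable product of compact intervals has a fixed point.*

The next lemma is the two-subspace model of Halmos [6].

**Lemma 2.2.** *If $0\le M\le I$ on $K$, there are closed subspaces $U,V\subset K\oplus K$ with $P_{U^\perp}+P_{V^\perp}=M\oplus(2I-M)$.*

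**Proof:** With $B=M/2$, take the two projections
$$\begin{pmatrix}B&\pm\sqrt{B-B^2}\\ \pm\sqrt{B-B^2}&I-B\end{pmatrix}.\qquad\square$$

We also need a form of Sebestyén's extension criterion [17].

**Lemma 2.3.** *Let $y_n,z_n$ be vectors in a Hilbert space. Suppose that $\langle z_n,y_m\rangle$ is symmetric in $n,m$ and that*
$$\Big\|\sum\xi_nz_n\Big\|^2\le\sum\xi_n\xi_m\langle z_n,y_m\rangle$$
*for all finitely supported $\xi$. Then $My_n=z_n$ for all $n$, for some self-adjoint $M$ with $0\le M\le I$.*

**Proof:** The right side defines a semi-inner product on finitely supported sequences. On the associated Hilbert space, $J\xi=\sum\xi_nz_n$ has norm at most $1$, and $J^*y_n=\mathbf 1_n$. Take $M=JJ^*$. $\square$

Given $\alpha$ and $\{g_n\}$, put $G_n=P_E+g_nP_{E^\perp}$. In the next two definitions all $g_n$ are positive.

**Definition 2.1.** A *run* is a sequence $\{y_n\}_{n\ge0}$ in a separable Hilbert space with a distinguished closed subspace $E$. Its *displacements*, *matrix* and *defect* are
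$$w_n=y_n-G_{n+1}^{-1}y_{n+1},\qquad\Psi(n,m)=\langle w_n,y_m\rangle,\qquad D_n=\|w_n\|^2-\alpha\Psi(n,n).$$

Matrices and defects add under orthogonal direct sums. For a run lying in $E$ we have $w_n=y_n-y_{n+1}$.

**Definition 2.2.** A *ranking* assigns to each time $n$ a rank $\ell(n)\in\mathbb N$ and a weight $\lambda_n>0$. The times of one rank form a *class*. Each class must be finite, and its weights must be distinct. A run is *adapted* if:

(R1) $\Psi(n,m)=0$ whenever $\ell(n)<\ell(m)$;

(R2) on each class with more than one element, $\Psi(n,m)/\lambda_n$ is symmetric and positive semidefinite.

## 3. MAIN RESULT

We make the following assumptions.

(B1) $E,U\subset H_1$ and $V\subset H_2$ are closed subspaces, $S=P_U$ and $T=P_V$.

(B2) $1>g_0\ge g_1\ge\dots\ge0$.

Put $M=P_{U^\perp}+A^*P_{V^\perp}A$. Then $z(y)=My$ and $\tau(y)=\langle My,y\rangle/\|My\|^2$. The solution set is $\Gamma=E\cap\ker M$. We set $\tau(y)=1$ if $My=0$.

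**Algorithm 1.** *Choose $x_0\in H_1$ and compute*
$$y_n=G_nx_n,\qquad x_{n+1}=y_n-\alpha\tau(y_n)My_n+q_n,\qquad\text{where }\sum\|q_n\|<\infty.$$

**Remark 1.** For $q_n=0$, this is Algorithm 1.2 with $F=0$ and $\alpha_n=\theta_n=0$. If $\phi$ is the indicator function of $E$, then $g_n=\beta_n$. If $\phi=\frac12\operatorname{dist}(\cdot,E)^2$, then $g_n=\beta_n+(1-\beta_n)/(1+r_n)$.

The errors $q_n$ cover summable $\alpha_n$ and $\epsilon_n$. In that case $\|x_{n+1}\|\le\|x_n\|+\alpha_n\|f(0)\|+\epsilon_n$, so the iterates are bounded and $\{\tilde x_n\}$ obeys Algorithm 1.

**Theorem 3.1.** *Assume (B1), (B2) and $0<\alpha<2$. Then Algorithm 1 converges weakly to a point of $\Gamma$. It converges strongly if $\sup\sqrt n\,g_n<\infty$. It also converges strongly if $\tau$ is replaced by $\min\{\tau,\bar\tau\}$ for a constant $\bar\tau>0$.*

**Proof:** The component of $x_n$ in $\Gamma$ changes only by $P_\Gamma q_n$, so it converges. We may therefore work in $\Gamma^\perp$ and assume $\Gamma=\{0\}$.

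Let $t_n$ be the coefficient of $My_n$. It is bounded away from zero. Put $a_n=\|P_{E^\perp}x_n\|$, $b_n=\langle My_n,y_n\rangle^{1/2}$ and $\Sigma_m=t_0+\dots+t_m$. Then
$$\|y_n-t_nMy_n\|^2\le\|x_n\|^2-(1-g_0^2)a_n^2-(2-\alpha)t_nb_n^2 .$$
Hence $\lim\|x_n\|=\lim\|y_n\|$ exists and $\sum(a_n^2+t_nb_n^2)<\infty$. Every weak cluster point lies in $\Gamma$, so $x_n\rightharpoonup0$ and $y_n\rightharpoonup0$.

We have $y_n-y_{n+1}=t_nMy_n+(1-g_{n+1})P_{E^\perp}x_{n+1}-q_n$ and $\|P_{E^\perp}y_m\|=g_ma_m$. For $k<m$, the Cauchy–Schwarz inequality therefore gives
$$|\langle y_k-y_m,y_m\rangle|\le C\Big(b_m\sqrt{\Sigma_m}+g_ma_m\sqrt m+\sum_{n\ge k}\|q_n\|\Big).\tag{3.1}$$

By Lemma 2.1(i), $\liminf b_m^2\Sigma_m=0$. So if $\sqrt m\,g_m$ is bounded, the sum of the first two terms in (3.1) has lower limit zero. The same is true if $t_n$ is bounded, because $\liminf m(a_m^2+b_m^2)=0$. In both cases $\lim\|y_m\|^2\le C\sum_{n\ge k}\|q_n\|$. Now let $k\to\infty$. $\square$

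The converse has two parts. We first show that adapted runs with adjustable defect can be completed to an exact orbit, and then we construct such runs.

**Lemma 3.2.** *Let $0<\alpha<2$, and fix a ranking and numbers $b_n>0$. Suppose that for each $d\in\mathcal C=\prod[-b_n,b_n]$ there is an adapted run $y^d$ with defect $d$ and $\Psi^d(n,n)\ge0$. Suppose also that every entry of $\Psi^d$ is continuous in $d$. Then some $y^d$ is a direct summand of a run satisfying*
$$My_n\ne0,\qquad w_n=\alpha\frac{\langle My_n,y_n\rangle}{\|My_n\|^2}My_n\qquad(n\ge0)$$
*for a self-adjoint operator $0\le M\le I$.*

**Proof:** Put $t_n=\lambda_n\Lambda_{\ell(n)}$. The numbers $\Lambda_1,\Lambda_2,\dots$ will be chosen to grow rapidly, and in particular so that $t_m\ge2t_n$ when $\ell(n)<\ell(m)$. Constants $C$ may depend on the indices involved, but not on $d$ or on the $\Lambda$'s. Thus $\max\{t_i,t_j\}\le C|t_i-t_j|$ for $i\ne j$.

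Define $\psi_j(n)=\prod_{l=n}^{j-1}(1-t_l/t_j)^{-1}$ for $n\le j$, and $\psi_j(n)=0$ for $n>j$. Then
$$\psi_j(n)-\psi_j(n+1)=\frac{t_n}{t_j}\psi_j(n),\qquad|\psi_j(n)|\le C\min\{1,t_j/t_n\}.$$
The matrix $\big(\psi_j(n)\sqrt{t_n/t_j}\big)$ is unitriangular, and each entry is bounded by a constant $C$. The same holds for its inverse, so
$$\mathbf 1_n=\sum_{i\le n}\rho_{ni}\psi_i,\qquad|\rho_{ni}|\le C\sqrt{t_n/t_i}.\tag{3.2}$$

Call $\Psi(n,m)/t_n$ the *kernel* of a run. If finitely many vectors $\xi_i$ have Gram matrix $(c_{ij})$, then the run $\sum_i\psi_i(\cdot)\xi_i$, placed in $E$, has kernel
$$\sum_{i,j}\frac{c_{ij}}{t_i}\,\psi_i\otimes\psi_j.\tag{3.3}$$
We add two families of such runs to $y^d$.

*Runs that symmetrize the kernel.* The kernel of $y^d$ is a positive semidefinite block diagonal matrix plus one term $t_n^{-1}\Psi^d(n,m)\mathbf 1_n\otimes\mathbf 1_m$ for each pair with $\ell(n)>\ell(m)$.

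Fix such a pair and put $\varepsilon=\sqrt{t_m/t_n}$. By (3.2), its term equals $\sum a_{ij}\psi_i\otimes\psi_j$, where $i,j\le\max\{n,m\}$ and $|a_{ij}|\le C\varepsilon/\sqrt{t_it_j}$. For $i\ne j$ set
$$c_{ij}=\frac{a_{ji}-a_{ij}}{1/t_i-1/t_j}.$$
Both $c_{ij}$ and $a_{ij}+c_{ij}/t_i$ are symmetric. Moreover $|c_{ij}|\le C\varepsilon$ and $|c_{ij}|/t_i\le C\varepsilon/\sqrt{t_it_j}$.

Put $c_{ii}=C'\varepsilon$, with $C'$ so large that $(c_{ij})$ and $\big(\sqrt{t_it_j}\,(a_{ij}+c_{ij}/t_i)\big)$ are diagonally dominant with positive diagonals. Adding the run with kernel (3.3) turns the chosen term into a symmetric positive semidefinite matrix. The squared norms of this run are at most $C\varepsilon$, and its defect is continuous in $d$.

*Runs that make the kernel definite.* For each $n$, add the run whose Gram matrix is $\eta_nI$ on the indices $0,\dots,n$, where $\eta_n>0$. By (3.2) and the Cauchy–Schwarz inequality, its kernel dominates $(\kappa_n/t_n)\mathbf 1_n\otimes\mathbf 1_n$, where $\kappa_n=\eta_n/C$.

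*Choice of the parameters.* Enumerate the added runs by $r=1,2,\dots$, and let the $r$-th vanish after time $N_r$. Choose the $\eta_n$ small, independently of the $\Lambda$'s, and then the $\Lambda$'s successively large, so that the $r$-th run has squared norms at most
$$2^{-r-3}\min\{1,b_0,\dots,b_{N_r}\}.$$
This is possible because each rank is the higher rank of only finitely many pairs.

The direct sum of the added runs then exists. Its defect $D'(d)$ is continuous in $d$ and satisfies $|D_n'(d)|\le b_n$. Also, the displacements of the whole run satisfy $\|w_n\|\le W_n$, where $W_n$ is independent of $d$ and of the $\Lambda$'s. When choosing the $\Lambda$'s we may therefore require in addition that $\sum W_n^2/(\kappa_nt_n)\le1$.

By Lemma 2.1(ii), some $d$ satisfies $d=-D'(d)$. For this $d$ the whole run has zero defect and a symmetric kernel, and for finitely supported real $\xi$,
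$$\Big\|\sum\xi_n\frac{w_n}{t_n}\Big\|^2\le\sum\xi_n^2\frac{\kappa_n}{t_n}\le\sum\xi_n\xi_m\frac{\Psi(n,m)}{t_n}.$$
Lemma 2.3 gives $w_n=t_nMy_n$. This vector is nonzero since $\Psi(n,n)\ge\kappa_n$. Finally, zero defect means that $t_n=\alpha\langle My_n,y_n\rangle/\|My_n\|^2$. $\square$

**Lemma 3.3.** *Assume (B2), $1<\alpha<2$ and $\sup\sqrt n\,g_n=\infty$. Then there are a ranking and runs $y^d$ satisfying the hypotheses of Lemma 3.2, none of which converges in norm.*

**Proof:** A nonconvergent path violates (R1), and we cancel the offending entries with extra coordinates. These coordinates are emptied slowly and held in place briefly. The hypothesis on $g_n$ makes both operations cheap.

**Step 1: The path.** Put $L_k=4^k$. Divide the indices $i=0,1,\dots$ into consecutive *stages* $k=1,2,\dots$. Stage $k$ consists of a block $Y_k$ followed by a block $X_k$, each containing $L_k$ indices. Define an order $\prec$ by using the natural order inside each block and
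$$Y_1\prec Y_2\prec X_1\prec Y_3\prec X_2\prec Y_4\prec X_3\prec\cdots.$$

Let $u_2,u_3,\dots$ be orthonormal, and let $p_0=u_2$. For $i$ in stage $k$, obtain $p_{i+1}$ by rotating $p_i$ through $\pi/(2L_k)$ and multiplying by
$$\varrho_k=\cos\frac{\pi}{2L_k}-L_k^{-3/2}.$$
The rotation goes from $u_{2k}$ towards $u_{2k+1}$ on $Y_k$, and from $u_{2k+1}$ towards $u_{2k+2}$ on $X_k$. Since $\sum L_k^{-1/2}<\infty$, we have $\inf\|p_i\|>0$. Hence $\{p_i\}$ does not converge in norm. Put
$$\Delta_i=p_i-p_{i+1},\qquad a_i=\langle\Delta_i,p_{i+1}\rangle^{1/2}.$$
Then $\|\Delta_i\|=O(L_k^{-1})$ and $a_i^2=\varrho_kL_k^{-3/2}\|p_i\|^2$.

Each index $l$ will have an extra coordinate, whose intended values before and after move $i$ are $\zeta^-_{il}$ and $\zeta^+_{il}$. Let $i$ lie in stage $k$. Put $\zeta^-_{il}=a_l$ if $l<i$ lies in stage $k$, and $\zeta^-_{il}=0$ otherwise. If $i$ is last in its stage, put $\zeta^+_{il}=0$. If not, put
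$$\zeta^+_{il}=\begin{cases}a_l,&l\le i\text{ in stage }k,\\ -\langle\Delta_i,\Delta_l\rangle/a_l,&l>i\text{ in stage }k,\text{ or }l\text{ in stage }k-1,\\0,&\text{otherwise.}\end{cases}$$
Define
$$\Psi^0(i,j)=\langle\Delta_i,p_j\rangle+\sum_l(\zeta^-_{il}-\zeta^+_{il})\zeta^-_{jl},$$
$$D^0_i=\|\Delta_i\|^2+\sum_l(\zeta^-_{il}-\zeta^+_{il})^2-\alpha\Psi^0(i,i).$$
We claim that
$$\Psi^0(i,j)=0\quad(i\prec j),\qquad\sum_i|D_i^0|<\infty.\tag{3.4}$$

If $i<j$ lie in one stage, the expression for $\Psi^0(i,j)$ telescopes to $\langle\Delta_i,p_{i+1}\rangle-a_i^2=0$. If $i\in Y_k$ and $j\in X_{k-1}$, it telescopes to the inner product of $\Delta_i$ with the first point of stage $k-1$. That point is a multiple of $u_{2k-2}$, so the result is zero. For all other pairs $i\prec j$, every term vanishes.

For the second assertion, note that $\langle\Delta_i,\Delta_l\rangle^2/a_l^2=O(L_k^{-5/2})$ for $l$ in stage $k-1$ or $k$. Hence $D_i^0=O(L_k^{-3/2})$, except at the last index of the stage, where it is $O(L_k^{-1/2})$. This proves (3.4).

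**Step 2: The timetable and the ranks.** The sequence $2^{m/2}g_{2^m}$ is unbounded. Its record values give an infinite set of powers of two $R$ along which
$$Rg_R^2\to\infty,\qquad g_{R/2}\le\sqrt2\,g_R.$$
We choose $R_1<R_2<\cdots$ from this set, each sufficiently large. Within stage $k$ we write $R=R_k$. From now on, asymptotic notation refers to $R\to\infty$. Its constants, and the constants $c,C>0$, may depend on $k$ and on earlier choices.

Let $h$ and $h'$ be the least nonnegative integers with $g_{R/2}^{h}\le R^{-6}$ and $g_{R/2}^{h'+1}\le1/4$. Put
$$N=\Big\lfloor\frac{R}{100L_k^2h}\Big\rfloor,\qquad\delta_k^{-2}=\Big\lceil\frac{\sqrt N}{g_R}\Big\rceil+\frac12.$$
We have $h'=O(1)$. If $g_R\le R^{-1/4}$, then $h=O(1)$. Otherwise $h=O(\log R)$ and $Rg_R^2\ge\sqrt R$. In both cases $Ng_R^2\to\infty$, and therefore
$$N\delta_k^2\to\infty,\qquad\delta_k/g_R\to0.\tag{3.5}$$
Also $N\delta_{k-1}^2\to\infty$ for $k\ge2$, since $\delta_{k-1}$ is already fixed.

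Associate a *gate* with every index $l$; its space is described in Step 3. Order the gates by increasing stage and, within a stage, by decreasing index.

Stage $k$ starts at time $R/2$. Each of its indices $i$ receives a *main time* $n_i$, followed by one *turn* for each gate of stages $k-1$ and $k$, in gate order. There are two kinds of turn.

- If $l\le i$ lies in stage $k$ and $i$ is not last, the turn of gate $l$ is a *latch*. It consists of one *active time* followed by $h'$ *pauses*.
- Every other turn is a *drain*. It consists of $N+1$ active times, each followed by $h$ pauses.

After every main time there is at least one drain, and the drains precede the latches. The stage takes at most $34L_k^2Nh<R/2$ times. Times outside the stages are called *idle*.

All active times of one gate form one class. Every other time forms its own class and has weight $1$. Let $\mathcal L_k$ be the following list of classes. First come the idle times between stages $k-1$ and $k$ (before stage $1$ if $k=1$), in time order. Then, for each gate of stage $k$ in gate order, come all its pauses in time order and then its active class.

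Identifying $i$ with $n_i$, we rank the classes by inserting these lists into $\prec$:
$$\mathcal L_1,\dots,\mathcal L_4,\ Y_1,\ \mathcal L_5,\ Y_2,\ \mathcal L_6,\ X_1,\ Y_3,\ \mathcal L_7,\ X_2,\ \dots$$
Here $\mathcal L_{k+4}$ immediately follows $Y_k$. Consequently:

(O) A non-main time that outranks a main time of stage $k$ occurs after stage $k+3$.

**Step 3: A preliminary run.** This run is the direct sum of four kinds of summand.

*The path.* It lies in $E$ and equals $p_i$ for $n_{i-1}<n\le n_i$, where $n_{-1}=-1$.

*The gates.* A gate with parameter $\delta\le1/2$ is a plane with orthonormal basis $e,v$ and $E=\mathbb Re$. Gates of stage $k$ have $\delta=\delta_k$. Put $\nu=e+v/\delta$ and write points as $y=\zeta e+\delta sv$, so that $\langle y,\nu\rangle=\zeta+s$. A displacement $\omega\nu$ at time $n$, followed by $r\ge0$ zero displacements, acts by
$$(\zeta,s)\mapsto\big(\zeta-\omega,\ \gamma(s-\delta^{-2}\omega)\big),\qquad\gamma=g_{n+1}\cdots g_{n+r+1}.\tag{3.6}$$
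Call the gate *locked* if $\zeta+s=0$. It remains locked at the next time if we use
$$\omega=\frac{(1-g_{n+1})\delta^2}{\delta^2+g_{n+1}}\,\zeta,\qquad\text{for which}\quad\|\omega\nu\|\le2|\zeta|\min\Big\{\frac{\delta}{g_{n+1}},\frac1\delta\Big\}.\tag{3.7}$$

Every gate starts at zero, and gate $l$ is set to $\zeta^+_{il}e$ at time $n_i+1$. Its displacement is zero while it waits for its turn, and also during its own pauses. Its turn, described next, leaves it locked. It then follows (3.7) until the next main time. Gates that receive no turn stay at zero.

In a *latch*, use $\omega=\lambda\zeta$ with weight $\lambda=\delta^2/(\delta^2+\gamma)$. This locks the gate. The choice of $h'$ gives $cg_R\le\gamma\le1/4$. By (3.5), this displacement is $o(1)$, as are the boundedly many displacements (3.7) that follow it. So the gate equals $a_le+o(1)$ at the next main time. Its defect at the active time is
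$$\lambda\zeta^2\Big(\frac{1+\delta^2}{\delta^2+\gamma}-\alpha\Big)>0.\tag{3.8}$$

In a *drain*, number the active times $j=0,\dots,N$, and let $\gamma_j\le R^{-6}$ be the corresponding factors in (3.6). First take $s_0=0$ and $\omega_j=1$ for $j<N$. Since $\delta^{-2}\le R$, we get $s_j=O(R^{-5})$ and $s_N<0$. Put
$$\omega_N=\frac{-(1-\gamma_N)s_N}{1/2+\gamma_N\delta^{-2}},\qquad\zeta_N=\frac{\omega_N}2-s_N,\qquad\zeta_j=\zeta_N+N-j.$$
By (3.6), the gate ends locked, with $\zeta=O(R^{-5})$. We have $\omega_j=\lambda^{(j)}(\zeta_j+s_j)$, where
$$1/\lambda^{(j)}=N-j+O(R^{-5})\quad(j<N),\qquad\lambda^{(N)}=2.\tag{3.9}$$
Use these numbers as the weights of the active times, and multiply the whole solution by $\zeta^+_{il}/\zeta_0$. The displacements in the drain are then $O(1/(N\delta))$. The displacements (3.7) that follow it are $O(R^{-4})$.

Thus $w_n=\lambda_n\langle y_n,\nu\rangle\nu$ at every active time of a gate. This step is invertible because $1/\lambda_n\ne\|\nu\|^2$. For drains this follows from (3.9) and $\delta^{-2}\in\mathbb N+\frac12$, and for latches from $\gamma<1$.

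We may therefore perturb the weights so that they are distinct within each class. We keep the state at the end of each turn fixed and solve backwards to time $n_i+1$. The perturbation is taken so small that the estimates above and below remain valid.

*The reservoirs.* Each drain following $n_i$ receives a scalar run in $E$. This run is zero up to time $n_i$ and equals $c_0>0$ at time $n_i+1$. At the $j$-th active time of that drain it is multiplied by $1-\kappa_j$, where $\kappa_j=\lambda^{(j)}/\lambda^{(N)}$. At all other times it is unchanged, so it vanishes after the last active time.

Give the reservoirs following $n_i$ equal initial values, with squares summing to $|D_i^0|+2^{-i}$. Let $c_j$ be the value of a reservoir at its $j$-th active time.

Before the perturbation, $(1-\kappa_j)^2\ge1-\lambda^{(j)}$, and the error in (3.9) is below $1/4$. Telescoping gives $c_j^2\ge\frac{3(N-j)}{4N}c_0^2$ for $j<N$. Also $\kappa_j\ge\frac2{5(N-j)}$ for $j<N$, and $c_N^2\ge c_{N-1}^2/9$. Hence $\kappa_jc_j^2>c_0^2/(13N)$ for all $j\le N$. The defect of the reservoir at each of its active times therefore satisfies
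$$(\kappa_j^2-\alpha\kappa_j)c_j^2\le-\frac{(\alpha-1)c_0^2}{13N}.\tag{3.10}$$

*The background.* For each $k$ add one further plane of gate type, with $\delta=R_k^{-1}$. It starts locked with $\zeta=R_k^{-3}$ and always follows (3.7), so its matrix is zero.

Its displacements decay geometrically, and their norms sum to at most $2R_k^{-2}$. Before time $R_k$ we have $\omega/\zeta\le R_k^{-3/2}$, so $\zeta\ge R_k^{-3}/2$. Its displacements up to that time thus have norm at least $(1-g_0)R_k^{-4}/4$.

Let $B_n>0$ be the squared norm of the total background displacement. Then $\sum B_n<\infty$, and
$$cR^{-8}\le B_n\le CR^{-4}\quad\text{during stage }k.\tag{3.11}$$

**Step 4: Adaptedness.** At a non-main time, a gate's displacement is a multiple of $\nu$. It vanishes at non-main times ranked below the gate's active class. The gate is locked, possibly at zero, at every time ranked above that class. On the class itself,
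$$\Psi(n,m)/\lambda_n=\langle y_n,\nu\rangle\langle y_m,\nu\rangle .$$
So the gates satisfy (R2), and they satisfy (R1) for non-main $n$.

Each reservoir is adapted. It vanishes at all ranks above its active class, its displacements vanish at all lower ranks, and on the class $w_n$ is a fixed positive multiple of $\lambda_ny_n$. The path moves only at main times.

If $n$ is main and $m$ is a higher-ranked non-main time, (O) shows that the path and gate coordinates occurring in $w_n$ vanish in $y_m$. The same holds for two main times whose stages differ by at least two.

Only the entries $\Psi(n_i,n_j)$ with $i\prec j$ in equal or adjacent stages remain. As the relevant $R_k$ increase, the state of gate $l$ at time $n_i$ tends to $\zeta^-_{il}e$, and its displacement tends to $(\zeta^-_{il}-\zeta^+_{il})e$. By (3.4), the remaining entries can thus be made smaller than any tolerances prescribed in advance. We now remove them exactly.

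Let $a$ be any time other than an active time of a drain. Let $a^*$ be the last earlier time of higher rank, or $-1$ if there is none. Explicitly:

- for a pause, $a^*$ is the preceding active time;
- for an idle time or the active time of a latch, it is the preceding main time, if any;
- for a main time in $Y_k$ with $k\ge2$, it is the last main time of $X_{k-1}$;
- for all other main times, it is $-1$.

The *pulse* $\chi_a=\mathbf 1_{(a^*,a]}$ is an adapted scalar run in $E$. With $\mathbf 1_{-1}=0$, its displacement is $\mathbf 1_a-\mathbf 1_{a^*}$ and its defect is
$$\mathbf 1_{a^*}-(\alpha-1)\mathbf 1_a.\tag{3.12}$$

Fix a remaining pair $i\prec j$. Let $a,b$ range over the main times with ranks in $[\ell(n_i),\ell(n_j)]$. Their stages differ by at most three. A run $\sum_a\chi_a(\cdot)\xi_a$ in $E$ with Gram matrix $(c_{ab})$ has matrix
$$\sum_{a,b}c_{ab}\,(\mathbf 1_a-\mathbf 1_{a^*})(n)\,\chi_b(m).$$
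When $\ell(n)<\ell(m)$, the term $(a,b)$ can be nonzero only if
$$\ell(a)\le\ell(n)<\ell(m)\le\ell(b).$$
In that case $n$ is main, and so is $m$ by (O). At $(n,m)=(a,b)$ the term equals $c_{ab}$.

The entries restricted by (R1) therefore depend on the off-diagonal $c_{ab}$ through a unitriangular system, ordered by inclusion of rank intervals. Solve it to obtain $-\Psi(n_i,n_j)$ at $(n_i,n_j)$ and zero at the other restricted entries. Put $c_{aa}=\sum_{b\ne a}|c_{ab}|$, so that $(c_{ab})$ is indeed a Gram matrix, and add this run.

The system does not depend on the $R_k$, and each main time is affected by only finitely many pairs. We can therefore prescribe the tolerances so that the suprema of the squared norms of these corrections are summable, and so that the resulting adapted run satisfies
$$\big|D_{n_i}-B_{n_i}-(D_i^0+|D_i^0|+2^{-i})\big|\le2^{-i}.\tag{3.13}$$
The corrections do not change the defect at non-main times.

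**Step 5: Prescribing the defect.** Put $b_n=B_n/2$, take $d\in\mathcal C$, and write $\tilde D=D-d$. We add adapted runs with total defect $-\tilde D$.

*Times outside drains.* Here $D_n\ge B_n$. This follows from (3.8), (3.13) and the fact that a locked gate following (3.7) has nonnegative defect. The latches of stage $k$ occupy boundedly many times, and at each of them $D_n-B_n=o(1)$. We may assume that these differences sum to at most $2^{-k}$. By (3.4) and (3.13), $\tilde D$ is then positive and summable outside drains.

For these times $n$, add the runs $\sqrt{\sigma_n}\,\chi_n$, where
$$(\alpha-1)\sigma_n=\tilde D_n+\sum_{a^*=n}\sigma_a .$$
Each sum is finite and involves only times outside drains. Every chain $a,a^*,a^{**},\dots$ contains at most four nonnegative times. Hence these equations define positive numbers $\sigma_n$ with finite sum. By (3.12), the added runs have defect $-\tilde D$ outside drains and zero inside them.

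*Times in drains.* Let $n$ be an active time, with pauses $n+1,\dots,n+h$. Every earlier turn since the last main time was a drain, so the locked gates contribute $O(R^{-8})$ to the defect. At time $n$, the gate being drained contributes at most $O(1/(N\delta)^2)$, which is $o(1/N)$ by (3.5). Thus (3.10) and (3.11) give
$$c/N\le-\tilde D_n\le C,\qquad cR^{-8}\le\tilde D_{n+j}\le CR^{-4}\quad(1\le j\le h).\tag{3.14}$$

Let $\chi'$ be the scalar run in $E^\perp$ that equals $g_{n+1}\cdots g_m$ for $n<m\le n+h$ and is zero otherwise. It is adapted. Its defect is $\mathbf 1_n-(\alpha-1)\hat\gamma^2\mathbf 1_{n+h}$, where $\hat\gamma=g_{n+1}\cdots g_{n+h}\le R^{-6}$. Add $\sqrt{\sigma'}\chi'$ and the runs $\sqrt{\sigma_{n+j}}\,\chi_{n+j}$, where
$$\sigma'=\frac1{1-\hat\gamma^2}\Big(-\tilde D_n-\sum_{j=1}^h\frac{\tilde D_{n+j}}{\alpha-1}\Big),\qquad\sigma_{n+j}=\frac{\tilde D_{n+j}}{\alpha-1}-\hat\gamma^2\sigma'\,\mathbf 1_h(j).$$
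These numbers are positive by (3.14), since $h,N\le R$ and $\hat\gamma^2\le R^{-12}$. The added defect is exactly $-\tilde D$ on $n,\dots,n+h$.

The resulting run $y^d$ has finite norm at each time, is adapted, and has defect $d$. Each matrix entry involves finitely many of the coefficients $\sigma,\sigma'$, and each of these is an affine function of finitely many $d_n$. So the entries are continuous in $d$. Moreover
$$\alpha\Psi^d(n,n)=\|w_n\|^2-d_n\ge B_n/2>0.$$
Finally, $y^d$ contains the path as a summand, so it does not converge in norm. $\square$

**Theorem 3.4.** *Assume (B2), $1<\alpha<2$ and $\sup\sqrt n\,g_n=\infty$. Then there are closed subspaces $E,U,V\subset\ell^2$ with $E\cap U\cap V=\{0\}$, and a point $x_0$, such that Algorithm 1 with $A=I$ and $q_n=0$ satisfies*
$$x_n\rightharpoonup0,\qquad\inf_n\|x_n\|>0.$$
*Consequently, under (B2) and for $1<\alpha<2$, Algorithm 1 converges strongly for all data satisfying (B1) if and only if $g_n=O(n^{-1/2})$.*

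**Proof:** Lemmas 3.2 and 3.3 give a separable space $K$, a closed subspace $E$, an operator $0\le M\le I$ and a sequence
$$y_{n+1}=G_{n+1}\Big(y_n-\alpha\frac{\langle My_n,y_n\rangle}{\|My_n\|^2}My_n\Big)$$
that does not converge in norm. Its component in $E\cap\ker M$ is constant. After passing to the orthogonal complement, we may assume $E\cap\ker M=\{0\}$.

Take $U,V\subset K\oplus K\cong\ell^2$ from Lemma 2.2, and identify $K$ with $K\oplus\{0\}$. Then $E\cap U\cap V=\{0\}$, and $x_n=G_n^{-1}y_n$ is an orbit of Algorithm 1. It converges weakly to zero by Theorem 3.1. Its norms are nonincreasing, and they cannot tend to zero because $\{y_n\}$ does not converge in norm. The last assertion now follows from Theorem 3.1. $\square$

**Remark 2.** None of the three constraints can be omitted from the counterexample. If $E$ is the whole space, then $G_n=I$ and Theorem 3.1 applies with $g_n=0$. If $U$ or $V$ is the whole space, then $\tau\equiv1$ and the last part of Theorem 3.1 applies. That part also shows that the failure is caused by the self-adaptive step, since any fixed cap on $\tau$ restores strong convergence.

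## 4. EXAMPLES

In both examples $F=0$, the mappings $S,T$ are as in (B1), and $1<\alpha<2$.

**Example 4.1.** Let $\phi$ be the indicator function of $E$, and let $\beta_n=(n+2)^{-p}$ with $p>0$. If $p\ge1/2$, then Algorithm 1.2 converges strongly for all such problems whenever $\alpha_n$ and $\epsilon_n$ are summable, and in particular when they are zero. If $p<1/2$, then without viscosity and inertia it fails to converge strongly on some triple of subspaces.

**Example 4.2.** Take any constants $\beta_n\equiv\bar\beta\in(0,1)$ and $r_n\equiv r>0$, and let $\phi=\frac12\operatorname{dist}(\cdot,E)^2$. Then $g_n$ is a constant in $(0,1)$, so Theorem 3.4 gives three subspaces and an orbit $\{\hat x_n\}$ with $c=\inf\|\hat x_n\|>0$. The orbit stays in a ball about the origin, which may serve as the bounded domain assumed in [13].

Run Algorithm 1.2 from $\hat x_0$ with $f=0$, $\theta_n=0$ and arbitrary $\alpha_n\in[0,1)$. The iteration is positively homogeneous, so $x_n=\hat x_n\prod_{k<n}(1-\alpha_k)$. Hence
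$$c\prod_{k<n}(1-\alpha_k)\le\operatorname{dist}(x_n,\Gamma)\le\|x_0\|\prod_{k<n}(1-\alpha_k).$$
On this single problem, strong convergence holds exactly when $\sum\alpha_n=\infty$. All the projection and equilibrium steps together reduce the error by no more than a constant factor.

**Remark 3.** Prescribed demimetric constants $\beta=\mu<1$ are covered by taking $S=I-\frac2{1-\beta}P_{U^\perp}$ and $T=I-\frac2{1-\beta}P_{V^\perp}$ on the whole spaces. This only replaces $\alpha$ by $2\alpha/(1-\beta)$. For these mappings the same threshold therefore holds whenever $(1-\beta)/2<\alpha<1-\beta$. For $A=I$, Algorithm 1 is also an extrapolated block-iterative projection method with periodic control, of the kind studied in [1, 5].
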